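# Near-optimal analytical solutions of portfolio rebalancing with fixed costs in factor models

Claude

*Autonomous unpublished manuscript*

We extend Liu's (2019) analytical solution of one-factor portfolio rebalancing to several factors, and to trades that incur a fixed fee as well as a proportional cost. Let $d$ be the number of factors plus the number of linear equality constraints, and let all idiosyncratic variances be positive. For every $\epsilon\in(0,1]$, some portfolio within a factor $1+\epsilon$ of the optimal cost follows an explicit cut-off rule on all but $5d/\epsilon$ assets. Without fees the rule is exact. For fixed $d$ and no position limits, we find a feasible portfolio with this cost guarantee in time polynomial in the input length and $1/\epsilon$, however ill-conditioned the covariance matrix is. A second fully polynomial scheme covers nested factor models with any number of groups, one beta per asset and position limits, when cash is available. Exact optimization is NP-hard with one factor. Unless P = NP, the long-only one-factor problem without cash has no fully polynomial scheme.

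Keywords: Portfolio rebalancing; Fixed transaction costs; Factor models; Cut-off rules; Approximation schemes

JEL Classification: G11, C61

## 1. Introduction

An investor whose holdings have drifted from their targets must decide which orders are worth placing. Part of the cost of an order grows with its size. Another part, such as a ticket charge or a custody fee, is due as soon as the order exists. The second part makes the problem non-convex: the investor must choose among exponentially many trade lists, and correlation makes the value of each order depend on the others.

With proportional costs alone, Liu (2019) solved the one-period problem analytically for uncorrelated assets, constant correlation and the one-factor model. His one-factor theorem (Theorem 5.1 of that paper) says that one or two constants decide which assets are bought, sold or left alone, and give every optimal weight. The rule is in the tradition of Elton, Gruber and Padberg (1976). Liu names fixed-plus-linear costs and nested covariance matrices as directions for further work. While costs remain convex, efficient exact algorithms exist both for a fixed number of factors (Megiddo and Tamir 1993) and for the series-parallel structure behind nested models (Tamir 1993).

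Less is known with fixed costs. Patel and Subrahmanyam (1982) study portfolio selection under constant correlation. Lobo, Fazel and Boyd (2007) and Moehle et al. (2023) give convex relaxations and heuristics. In a factor model, rounding such a relaxation loses at most a few of the largest fees (Aubin and Ekeland 1976, Udell and Boyd 2016), but these fees can exceed the whole optimal cost. There are exact algorithms when the sparsity graph of the quadratic form is a tree (Bhathena et al. 2024), or is otherwise structured and a margin condition holds (Bhathena et al. 2026). There is also an approximation scheme for banded matrices with bounded condition number (Gómez, Han and Lozano 2024). Factor covariance matrices, however, are dense.

The closest result we know is that of Bienstock and Chen (2024). For a cardinality-constrained portfolio problem with a fixed number of factors and constraints, they compute in polynomial time a super-optimal solution that may violate the constraints by $\epsilon$.

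A tolerance of this kind does not give a relative guarantee. Factor exposures are sums of terms of both signs, and a good trade list makes them nearly cancel. A rounding error that is tiny next to the terms may therefore cost far more than the optimum. Our remedy is to cancel the error exactly, by slightly resizing at most $d$ orders whose fees are being paid anyway.

**Our contributions.** First, we extend Liu's rule to fixed fees and several factors. A fee widens the asset's no-trade band by an explicit square-root term. With a ceiling on fees and at most $5d/\epsilon$ exceptional assets, the rule comes within a factor $1+\epsilon$ of the optimum. When fees vanish it is exact and contains the one-factor theorem.

Second, and this is our main result, we find the exceptional assets efficiently when $d$ is fixed and there are no position limits. This gives a fully polynomial-time approximation scheme (FPTAS): the running time is polynomial in the input length and $1/\epsilon$, all constraints hold exactly, and the cost is at most $1+\epsilon$ times the optimum. To our knowledge no such scheme was known, even with one factor. The method also handles a cap on the number of trades.

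Third, we give an FPTAS for nested models with cash. Here the number of factors is unrestricted and position limits are allowed.

Fourth, we prove the limits listed in table 1.

Table 1. Rebalancing with fixed and proportional costs.

| Covariance model | Equality constraints | Position limits | Algorithm | Limit, unless P = NP |
|---|---|---|---|---|
| $r$ factors | $m$ | None | FPTAS | No exact polynomial algorithm, even for one factor with cash |
| $r$ factors | $m$ | Allowed | Polynomial for each fixed $\epsilon$ | No FPTAS, even for one factor without cash |
| Nested | None | Allowed | FPTAS | No exact polynomial algorithm |
| Nested | Fully invested | None | Not given here | No FPTAS |

Notes: In the first two rows $d=r+m$ is fixed.

Section 2 sets up the problem and Section 3 derives the cut-off rule. Section 4 finds the exceptional assets, Section 5 treats nested models and Section 6 gives the hardness results. Section 7 concludes. Proofs are in the appendix.

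## 2. Portfolio rebalancing with fixed costs

There are $n\ge2$ risky assets. We keep Liu's notation where possible.

| Symbol | Meaning |
|---|---|
| $x_T,\ x_C$ | target and current portfolio weights |
| $tc_i\ge0$ | proportional cost of trading asset $i$ |
| $f_i\ge0$ | fixed fee for trading asset $i$ |
| $k>0$ | tolerance for tracking error |
| $\sigma_{\varepsilon,i}^2>0$ | idiosyncratic variance of asset $i$ |
| $\beta_i\in\mathbb R^r$ | factor loadings of asset $i$ |
| $\sigma_{F,j}^2>0$ | variance of factor $j$ |
| $A_i\in\mathbb R^m$ | coefficients of asset $i$ in the equality constraints |
| $X_i$ | closed interval of permitted weights, containing $x_{C,i}$ |

After a linear change of factors we may take them to be uncorrelated. The covariance matrix then has entries
$$V_{il}=\sigma_{\varepsilon,i}^2\,\mathbf 1(i=l)+\sum_{j=1}^r\sigma_{F,j}^2\beta_{ij}\beta_{lj}.$$
The investor solves
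$$\min\ \frac1{2k}(x-x_T)^{\mathsf T}V(x-x_T)+\sum_{i=1}^n\Big(tc_i|x_i-x_{C,i}|+f_i\,\mathbf 1(x_i\ne x_{C,i})\Big)\tag{1}$$
subject to $\sum_i x_iA_i=b_0$ and $x_i\in X_i$.

If cash is available and nothing else is imposed, then $m=0$. If cash is not available, then $m=1$ and $A_i=b_0=1$. 'No position limits' means that every $X_i$ is $\mathbb R$. We put $d=r+m$ and assume that $d\ge1$ and that the problem is feasible. The objective is lower semicontinuous and coercive, so its minimum, denoted OPT, is attained.

### 2.1. A separable form

Write $y_i=x_i-x_{T,i}$, $a_i=x_{C,i}-x_{T,i}$, $s_i=\sigma_{\varepsilon,i}^2/(2k)$ and $v_i=(\beta_i,A_i)\in\mathbb R^d$. As in Moehle et al. (2023), we treat the exposure $\sum_i\beta_{ij}y_i$ to factor $j$ as an extra coordinate $y_{n+j}$. This coordinate is unrestricted and has $s_{n+j}=\sigma_{F,j}^2/(2k)$ and $a_{n+j}=tc_{n+j}=f_{n+j}=0$. Its vector $v_{n+j}$ is minus the $j$th unit vector. Define
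$$\psi_i(y)=s_iy^2+tc_i|y-a_i|,\qquad \phi_i(y)=\psi_i(y)+f_i\,\mathbf 1(y\ne a_i).$$
For a suitable $b\in\mathbb R^d$, problem (1) becomes
$$\min\ \sum_{i=1}^{n+r}\phi_i(y_i)\quad\text{subject to}\quad\sum_{i=1}^{n+r}y_iv_i=b\tag{2}$$
and the position limits.

Once the set of tradable assets is chosen and their fees are paid, (2) is a convex quadratic program. Such a program with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980). In particular, for rational data OPT is a rational number of polynomial encoding length.

## 3. The cut-off rule

Given constants $C\in\mathbb R^r$ and $\lambda\in\mathbb R^m$, define the incentive to buy asset $i$ and its hurdle by
$$g_i=\frac{\beta_i^{\mathsf T}C-\sigma_{\varepsilon,i}^2(x_{C,i}-x_{T,i})}{k}+A_i^{\mathsf T}\lambda,\qquad h_i=tc_i+\sigma_{\varepsilon,i}\sqrt{\frac{2f_i}{k}}.$$
We say that asset $i$ *follows the rule* if its trade $t=x_i-x_{C,i}$ minimizes
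$$s_it^2-g_it+tc_i|t|+f_i\,\mathbf 1(t\ne0)\tag{3}$$
among the trades permitted by $X_i$.

Without position limits, the best trade saves $\max(|g_i|-tc_i,0)^2/(4s_i)$ before the fee. Comparing this saving with $f_i$ shows that following the rule means
$$x_i=\begin{cases}
x_{T,i}+\big(\beta_i^{\mathsf T}C+k(A_i^{\mathsf T}\lambda-tc_i)\big)/\sigma_{\varepsilon,i}^2&\text{if }g_i>h_i\quad\text{(buy)},\\
x_{C,i}&\text{if }|g_i|<h_i\quad\text{(no trade)},\\
x_{T,i}+\big(\beta_i^{\mathsf T}C+k(A_i^{\mathsf T}\lambda+tc_i)\big)/\sigma_{\varepsilon,i}^2&\text{if }g_i<-h_i\quad\text{(sell)}.
\end{cases}\tag{4}$$
When $|g_i|=h_i$, either adjacent case may be used.

A *cut-off portfolio with exception set $E$* is a feasible portfolio for which there are constants $C,\lambda$ and a fee ceiling $\tau\ge0$ such that:

1. $C_j=-\sigma_{F,j}^2\sum_i\beta_{ij}(x_i-x_{T,i})$ for each factor $j$;
2. every asset outside $E$ with $f_i\le\tau$ follows the rule;
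3. no asset outside $E$ with $f_i>\tau$ is traded.

**THEOREM 3.1** *For every $\epsilon\in(0,1]$, with or without position limits, there is a cut-off portfolio with cost at most $(1+\epsilon)\,\mathrm{OPT}$ and at most $d+d/\epsilon$ exceptions. If all fees are zero, the optimal portfolio is itself a cut-off portfolio with no exceptions.*

With one factor, no fees and no position limits, (4) gives Liu's formula and his conditions for buying and selling.

With fees, exceptions cannot be avoided altogether. Suppose that cash is available, $k=0.5$, and a single asset is exposed to the only factor, with beta 1. Let both volatilities be 20%, and let the asset be overweight by 5%, with $tc=0$ and $f=0.00015$. Its hurdle is about 0.49%. If the asset is held, then $g=-0.8\%$ and the rule says to sell. If it is traded by the formula in (4), condition 1 puts it at its target. Then $g=-0.4\%$ and the rule says to hold.

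### 3.1. Computing the constants for a given list

Let $f_i>0$. In each direction in which asset $i$ has room to trade, let $\theta$ be the smaller of that room and $\sqrt{f_i/s_i}$. Replace $\phi_i$ by its chord between $a_i$ and the point at distance $\theta$ in that direction. Call the resulting function $\bar\phi_i$. If $f_i=0$, put $\bar\phi_i=\phi_i$.

Given a ceiling $\tau\ge0$ and a list $L\subseteq\{i:f_i>\tau\}$, let $R(L,\tau)$ be the following modification of (2):

- coordinates with $f_i\le\tau$ have cost $\bar\phi_i$;
- coordinates in $L$ have cost $\psi_i+f_i$;
- all other coordinates are fixed at $a_i$.

Splitting each trade into its pieces makes $R(L,\tau)$ a separable convex quadratic program, with bounds on the variables and $d$ equality constraints.

**LEMMA 3.2** *If $R(L,\tau)$ is feasible, one of its optimal solutions is a cut-off portfolio with at most $|L|+d$ exceptions. Its cost in (1) exceeds the value of $R(L,\tau)$ by at most $d\tau$. For fixed $d$, it is obtained from any optimal solution in $O(n)$ operations.*

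The lemma is the rounding argument of Aubin and Ekeland (1976) and Udell and Boyd (2016). Separating out the expensive items first is the device that Frieze and Clarke (1984) used for knapsack problems. Trying every list of expensive assets takes $n^{O(d/\epsilon)}$ steps. The next section removes $1/\epsilon$ from the exponent.

## 4. Finding the exceptional assets

The following lemma reduces all short trade lists to a small family, without changing factor exposures or the left-hand sides of the constraints. Throughout, constants hidden by $O(\cdot)$ depend only on $d$.

**LEMMA 4.1** *Suppose there are no position limits. Let $I$ be a set of assets, $U>0$, $\gamma\in(0,1]$, and let $q\ge1$ be an integer. In $O(n^{d+1}q^{2d+2}\gamma^{-d-1})$ arithmetic operations, square roots included, one can construct a family $\mathcal F$ of $O(n^dq^{2d+1}\gamma^{-d})$ subsets of $I$, each of size at most $q$, with the following property.*

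*Let $y\in\mathbb R^I$ trade at most $q$ assets and satisfy $\sum_{i\in I}\phi_i(y_i)\le U$. Then there are $L\in\mathcal F$ and $y'\in\mathbb R^I$ such that $y'_i=a_i$ for $i\notin L$, and*
$$\sum_{i\in I}y_i'v_i=\sum_{i\in I}y_iv_i,\qquad \sum_{i\in I}\psi_i(y_i')+\sum_{i\in L}f_i\le\sum_{i\in I}\phi_i(y_i)+\gamma U.\tag{5}$$
*For rational data and fixed $d$, the construction takes time polynomial in the input length, $q$ and $1/\gamma$.*

Each traded asset can be resized cheaply over a certain range, and this moves the exposures along a certain vector. We guess at most $d$ traded assets whose vectors span the largest volume. In their coordinates every other trade is bounded, so a coarse grid suffices, and the guessed assets absorb the rounding error.

Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Guessing a few vectors of an optimal solution to set the scale appears in Brown, Laddha and Singh (2024). Dynamic programming on rounded data goes back to Ibarra and Kim (1975).

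**Algorithm 1**

1. For each $\tau\in\{0,f_1,\dots,f_n\}$, minimize $\sum_i\psi_i(y_i)$ under the constraints of (2), with the assets having $f_i>\tau$ held fixed. Call the value $Q(\tau)$, which is infinite if the program is infeasible. Set $\Lambda=\min_\tau(Q(\tau)+\tau)$. If $\Lambda=0$, return the solution of $R(\emptyset,0)$.
2. For each $U=2^j\Lambda$ with $0\le j\le\lceil\log_2n\rceil$:
   1. Set $\tau=\epsilon U/(4d)$, $q=\lfloor4d/\epsilon\rfloor$, $\gamma=\epsilon/4$ and $I=\{i:f_i>\tau\}$.
   2. Construct $\mathcal F$ by Lemma 4.1.
   3. For every $L\in\mathcal F$, solve $R(L,\tau)$ and, if it is feasible, apply Lemma 3.2.
3. Return the cheapest portfolio found.

**THEOREM 4.2** *Fix $d$, let $\epsilon\in(0,1]$, and suppose there are no position limits. Algorithm 1 returns a cut-off portfolio with at most $5d/\epsilon$ exceptions and cost at most $(1+\epsilon)\,\mathrm{OPT}$. It solves $O(n^d\epsilon^{-3d-1}\log n)$ separable convex quadratic programs and performs $O(n^{d+1}\epsilon^{-3d-3}\log n)$ further arithmetic operations, square roots included. For rational data, problem (1) has an FPTAS.*

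*If position limits are allowed, a feasible portfolio with cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be found in polynomial time for rational data and each fixed $d$ and $\epsilon$.*

Neither count depends on the volatilities, loadings, costs or weights. Each of the convex programs has a fixed number of linking constraints, which is the setting of the linear-time method of Megiddo and Tamir (1993).

### 4.1. A cap on the number of trades

Some mandates restrict the number of orders directly. Lemma 4.1 covers this case too.

**THEOREM 4.3** *Fix $d$ and suppose there are no position limits. Add to (1) the requirement that at most $K$ assets are traded, where $K$ is part of the input. Feasible instances of this problem with rational data have an FPTAS, and its output respects the cap exactly.*

Taking $x_C=0$ and no transaction costs gives an FPTAS for tracking an index with at most $K$ holdings, when the number of factors is fixed and short sales are allowed.

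## 5. The nested covariance matrix model

Let $\mathcal G$ be a family of groups of assets, such as a market, its regions and their sectors. Any two groups are either disjoint or nested. Each group has its own factor with variance $\sigma_G^2\ge0$, and each asset has one scalar beta of either sign. The tracking variance is
$$y^{\mathsf T}Vy=\sum_i\sigma_{\varepsilon,i}^2y_i^2+\sum_{G\in\mathcal G}\sigma_G^2\Big(\sum_{i\in G}\beta_iy_i\Big)^2.\tag{6}$$
A single group containing all assets gives the one-factor model. In general the number of factors can grow with $n$, so Theorem 4.2 does not apply.

**THEOREM 5.1** *Let $V$ be given by (6), with rational data, and suppose that cash is available and there are no equality constraints. Then (1) has an FPTAS, for any number and depth of groups and any position limits. The same holds for feasible instances with a cap on the number of trades, with the single constraint $\sum_i\beta_ix_i=b_0$, or with both.*

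Position limits may prevent an order from being enlarged, so the proof uses a different correction. Each group has one reference exposure that can be reached with every relevant trade list, and a small move towards it is always cheap. Allowing these moves merges the attainable exposures into polynomially many intervals.

## 6. Limits on further improvement

The assumption $\mathrm{FPT}\ne\mathrm W[1]$ below is the standard hardness hypothesis of parameterized complexity (Downey and Fellows 1995).

**THEOREM 6.1** *The following statements hold for problem (1), even without proportional costs.*

*(a) Computing OPT is NP-hard with cash available, no position limits, equal volatilities and all pairwise correlations equal to $1/2$.*

*(b) Suppose cash is available and there are no position limits. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm achieves the ratio $1+\epsilon$ in time $H(r,1/\epsilon)$ times a fixed polynomial in the input length, for any computable function $H$.*

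*(c) Unless $\mathrm P=\mathrm{NP}$, the long-only one-factor problem without cash has no FPTAS.*

*(d) Unless $\mathrm P=\mathrm{NP}$, model (6) without cash has no FPTAS, even with disjoint groups of two assets and no position limits.*

Part (a) explains why we settle for the factor $1+\epsilon$. It is a routine reduction, and Gondauri (2026) proves a related result for equally weighted one-factor portfolios. Part (b) shows that the power of $n$ in Theorem 4.2 must grow with $d$. It uses the Vandermonde encoding of subset sums (see Khachiyan 1995). Parts (c) and (d) account for the restrictions in Theorems 4.2 and 5.1. Both use a gap of one item, as in the proof for two-dimensional knapsack by Magazine and Chern (1984).

## 7. Concluding remarks

Fixed fees leave much of Liu's solution in place. Up to a factor $1+\epsilon$ in cost, a few constants still determine the trades of all but $O(d/\epsilon)$ assets, and each fee below the ceiling adds $\sigma_{\varepsilon,i}\sqrt{2f_i/k}$ to the asset's hurdle. For fixed $d$ and no position limits, the exceptions can be found by checking polynomially many lists.

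Our running times are worst-case bounds with large exponents, and we have not tested the algorithms numerically. The models include a non-negative common correlation but not a negative one. We leave open whether nested models without cash can be approximated in polynomial time for each fixed $\epsilon$, and whether fewer exceptions suffice when there are no position limits.

## References

Aubin, J.-P. and Ekeland, I., Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976, **1**, 225–245.

Awerbuch, B. and Kleinberg, R., Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008, **74**, 97–114.

Bhathena, A., Fattahi, S., Gómez, A. and Küçükyavuz, S., A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178, 2024.

Bhathena, A., Fattahi, S., Gómez, A. and Küçükyavuz, S., Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.

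Bienstock, D. and Chen, T., Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722, 2024.

Brown, A., Laddha, A. and Singh, M., Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Oper. Res. Lett.*, 2024.

Downey, R.G. and Fellows, M.R., Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.*, 1995, **141**, 109–131.

Elton, E.J., Gruber, M.J. and Padberg, M.W., Simple criteria for optimal portfolio selection. *J. Finance*, 1976, **31**, 1341–1357.

Frieze, A.M. and Clarke, M.R.B., Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *Eur. J. Oper. Res.*, 1984, **15**, 100–109.

Garey, M.R. and Johnson, D.S., *Computers and Intractability*, 1979 (Freeman: San Francisco).

Gómez, A., Han, S. and Lozano, L., Real-time solution of quadratic optimization problems with banded matrices and indicator variables. Preprint, 2024.

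Gondauri, D., Structural complexity of one-factor sparse portfolio selection: Exact algorithms, parameterized hardness, and restricted circuit lower bounds. arXiv:2609.17626, 2026.

Ibarra, O.H. and Kim, C.E., Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975, **22**, 463–468.

Khachiyan, L., On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 1995, **11**, 138–153.

Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G., The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980, **20**(5), 223–228.

Liu, D., Analytical solutions of optimal portfolio rebalancing. *Quant. Finance*, 2019, **19**, 683–697.

Lobo, M.S., Fazel, M. and Boyd, S., Portfolio optimization with linear and fixed transaction costs. *Ann. Oper. Res.*, 2007, **152**, 341–365.

Magazine, M.J. and Chern, M.-S., A note on approximation schemes for multidimensional knapsack problems. *Math. Oper. Res.*, 1984, **9**, 244–247.

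Megiddo, N. and Tamir, A., Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.*, 1993, **13**, 203–211.

Moehle, N., Gindi, J., Boyd, S. and Kochenderfer, M.J., Portfolio construction as linearly constrained separable optimization. *Optim. Eng.*, 2023, **24**, 1667–1687.

Patel, N.R. and Subrahmanyam, M.G., A simple algorithm for optimal portfolio selection with fixed transaction costs. *Manage. Sci.*, 1982, **28**, 303–314.

Tamir, A., A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. *Math. Program.*, 1993, **59**, 117–132.

Udell, M. and Boyd, S., Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.*, 2016, **64**, 355–378.

## Technical appendix

### Proof of Lemma 3.2

We have
$$\phi_i(a_i+t)=s_ia_i^2+2s_ia_it+tc_i|t|+\big[s_it^2+f_i\mathbf 1(t\ne0)\big].\tag{A1}$$
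Let $f_i>0$. In each direction, $\bar\phi_i$ replaces the bracket by $(s_i\theta+f_i/\theta)|t|$ for $|t|\le\theta$. This chord is either tangent to the bracket at $\theta$ or extends to the position limit. It rises away from $t=0$, so $\bar\phi_i$ is convex.

The function $s_i|t|+f_i/|t|$ decreases in $|t|$ on $(0,\theta]$, so the chord lies below the bracket. The chord also lies above $s_it^2$. Hence
$$\bar\phi_i\le\phi_i\le\bar\phi_i+f_i.\tag{A2}$$
Call $y_i$ *fractional* if it lies strictly inside one of these chord segments. Otherwise $\bar\phi_i(y_i)=\phi_i(y_i)$.

Take an optimal solution of $R(L,\tau)$, which exists by coercivity. If $d+1$ coordinates with $f_i\le\tau$ are fractional, their vectors $v_i$ are linearly dependent. A small move along the dependence, in either direction, preserves feasibility and changes the objective linearly. By optimality the change is zero. Continue the move until one coordinate reaches the end of its segment. After at most $n$ such steps, each of constant cost, at most $d$ fractional coordinates remain.

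Let $E$ consist of these coordinates and $L$. By (A2), the cost in (1) exceeds the value of $R(L,\tau)$ by at most $d\tau$.

Since $R(L,\tau)$ is a convex quadratic program, its equality constraints have a Lagrange multiplier $z\in\mathbb R^d$. Each coordinate with $f_i\le\tau$ minimizes $\bar\phi_i(y)-yv_i^{\mathsf T}z$ over its permitted interval. If the coordinate is not fractional, it also minimizes $\phi_i(y)-yv_i^{\mathsf T}z$, because $\phi_i\ge\bar\phi_i$ with equality at $y_i$.

Write $z=(C/k,\lambda)$. For an asset, $g_i=v_i^{\mathsf T}z-2s_ia_i$, so by (A1) the last minimization is exactly (3). For the coordinate of factor $j$ it gives $2s_{n+j}y_{n+j}=-C_j/k$, which is condition 1. Condition 3 holds by construction. ∎

### Proof of Theorem 3.1

Let $y^*$ be optimal and put $\tau=\epsilon\,\mathrm{OPT}/d$. Let $L$ be the set of assets that $y^*$ trades and that have $f_i>\tau$. Their fees total at most OPT, so $|L|\le d/\epsilon$. (If $\mathrm{OPT}=0$, then $L$ is empty.) The point $y^*$ is feasible for $R(L,\tau)$ and, by (A2), has value at most OPT there. Lemma 3.2 gives the first claim.

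If all fees are zero, then $R(\emptyset,0)$ is problem (2) itself, which has a unique solution by strict convexity. No coordinate is fractional, so the set $E$ in the preceding proof is empty. ∎

### Proof of Lemma 4.1

*Reference points and scales.* We may assume that $\min\psi_i\le U$ for every $i\in I$, since otherwise no $y$ satisfies the hypothesis. Let
$$Z=\{i\in I:\psi_i(a_i)>U\}.$$
Every $y$ in the statement trades all assets of $Z$. For $i\in Z$, let $o_i$ be the minimizer of $\psi_i$. For $i\notin Z$, let $o_i=a_i$. In both cases $\psi_i(o_i)\le U$.

Put $R_i=\min(\sqrt{U/s_i},\,U/tc_i)$, where $U/0=\infty$. Choose $\rho_i\in[R_i/2,R_i]$, taking a power of two if the data are rational. Let $u_i=\rho_iv_i$.

A point with $\psi_i\le U$ lies within $\sqrt{U/s_i}$ of $0$ and within $U/tc_i$ of $a_i$. Therefore, whenever $\psi_i(y)\le U$,
$$|y-o_i|\le2R_i\le4\rho_i.\tag{A3}$$
If moreover $|t|\le\theta\rho_i$ with $0\le\theta\le1$, then
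$$\psi_i(y+t)-\psi_i(y)\le2s_i|y||t|+s_it^2+tc_i|t|\le4\theta U.\tag{A4}$$
Define
$$\pi_i(\xi)=\psi_i(o_i+\rho_i\xi)+f_i\,\mathbf 1(i\in Z\text{ or }\xi\ne0),\qquad \eta=1/\lceil12qd/\gamma\rceil.$$

*Construction.* Consider every $J\subseteq I$, including the empty set, for which the vectors $(u_j)_{j\in J}$ are linearly independent. There are $O(n^d)$ such sets. Let $I_J$ consist of those $i\in I\setminus J$ for which
$$u_i=\sum_{j\in J}\alpha_{ij}u_j\quad\text{with all }|\alpha_{ij}|\le1.$$
A *choice* is a vector $\zeta$ indexed by $I\setminus J$ with three properties: its entries are multiples of $\eta$ in $[-4,4]$; they vanish outside $I_J$; and the list
$$L(\zeta)=\operatorname{supp}\zeta\cup Z\cup J$$
has at most $q$ elements. The *price* of $\zeta$ is $\sum_{i\in I\setminus J}\pi_i(\zeta_i)$. Its *key* consists of the integers
$$|\operatorname{supp}\zeta\setminus Z|\qquad\text{and}\qquad\sum_{i\in I_J}\lfloor\alpha_{ij}\zeta_i/\eta\rfloor\quad(j\in J).$$
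For every key that occurs, find a cheapest choice with that key and put its list in $\mathcal F$.

Price and key are both sums over assets, and the bound on $|L(\zeta)|$ depends only on the first entry of the key. The cheapest choices can therefore be found by dynamic programming: process the assets one at a time, keeping a cheapest partial choice for each partial key.

At most $q$ entries of a choice are non-zero, so there are at most $(q+1)(8q/\eta+1)^d=O(q^{2d+1}\gamma^{-d})$ keys at each stage. Each asset offers at most $8/\eta+1$ values. This gives the stated counts. For rational data, all numbers involved have polynomial encoding length.

*Verification.* Given $y$ as in the statement, put $\xi_i=(y_i-o_i)/\rho_i$ and $M=\operatorname{supp}\xi$. By (A3), $|\xi_i|\le4$. The assets traded by $y$ are exactly those in $M\cup Z$. Hence $|M\cup Z|\le q$ and $\pi_i(\xi_i)=\phi_i(y_i)$.

Among the subsets of $M$ that index a basis of $\operatorname{span}\{u_i:i\in M\}$, let $J$ span the parallelepiped of largest volume. Replacing $u_j$ by $u_i$ multiplies that volume by $|\alpha_{ij}|$. It follows that $M\setminus J\subseteq I_J$.

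For $i\notin J$, round $\xi_i$ towards zero to a multiple $\zeta_i$ of $\eta$. Then $\zeta$ is a choice. Rounding creates no new fee, so by (A4) the price of $\zeta$ is at most
$$\sum_{i\in I\setminus J}\phi_i(y_i)+4q\eta U.$$
Let $\zeta'$ be the stored choice with the same key. Its price is no larger.

For each of $\zeta$ and $\zeta'$, the sum $\sum_i\alpha_{ij}\zeta_i$ exceeds $\eta$ times the corresponding key entry by an amount in $[0,q\eta]$. The two sums therefore differ by at most $q\eta$. Rounding $\xi$ to $\zeta$ changed the sum by at most $q\eta$ as well. Thus
$$\Delta_j:=\sum_{i\in I_J}\alpha_{ij}(\xi_i-\zeta'_i)\quad\text{satisfies}\quad|\Delta_j|\le2q\eta\le1.$$

Set $\xi'_i=\zeta'_i$ for $i\notin J$, and $\xi'_j=\xi_j+\Delta_j$ for $j\in J$. Let $y'_i=o_i+\rho_i\xi'_i$ and $L=L(\zeta')$. Outside $L$ we have $y'_i=a_i$. The definition of $\Delta_j$ gives $\sum_i\xi'_iu_i=\sum_i\xi_iu_i$, which is the equality in (5).

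The assets of $J$ already pay their fees in $y$. By (A4), moving each of them costs at most $8q\eta U$. The total increase in cost is at most
$$(4q+8qd)\eta U\le12qd\,\eta U\le\gamma U.\qquad∎$$

### Proof of Theorem 4.2

Taking $\tau$ to be the largest fee paid by an optimal portfolio, or zero if it pays none, shows that $\Lambda\le\mathrm{OPT}$. The portfolio attaining $Q(\tau)$ costs at most $Q(\tau)+n\tau$, so $\mathrm{OPT}\le n\Lambda$. If $\Lambda=0$, then $Q(0)=0$ and step 1 returns an optimal cut-off portfolio. Otherwise, some $U$ in step 2 satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

Fix this $U$ and an optimal solution $y^*$ of (2). It trades at most $U/\tau=4d/\epsilon$ assets of $I$. Apply Lemma 4.1 to its restriction to $I$, obtaining $L$ and $y'$.

Use $y'$ on $I$ and $y^*$ on all other coordinates. By (5) and (A2), this point is feasible for $R(L,\tau)$ and has value at most $\mathrm{OPT}+\epsilon U/4$. Lemma 3.2 adds at most $d\tau=\epsilon U/4$. The cost of the returned portfolio is therefore at most
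$$\mathrm{OPT}+\epsilon U/2\le(1+\epsilon)\,\mathrm{OPT}.$$
Every portfolio examined has at most $q+d\le5d/\epsilon$ exceptions. The operation counts follow from Lemma 4.1, since $q$ and $1/\gamma$ are $O(1/\epsilon)$.

For rational data, the only irrational numbers needed are the $\sqrt{f_i/s_i}$. Raise each fee by a factor of at most $1+\epsilon/3$ so that these roots become rational numbers of polynomial length. Then run the algorithm with accuracy $\epsilon/3$. The resulting ratio for the original problem is at most $(1+\epsilon/3)^2\le1+\epsilon$.

All the convex programs now have rational data of polynomial length. Each of the at most $n$ moves in Lemma 3.2 multiplies a common denominator of the coordinates by an integer of polynomial length. The total time is therefore polynomial in the input length and $1/\epsilon$.

With position limits, take $\mathcal F$ to be all subsets of $I$ of size at most $q$. This family has at most $(n+1)^{4d/\epsilon}$ members and contains the list used by $y^*$. The same argument applies with $y'=y^*$ on $I$. ∎

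### Proof of Theorem 4.3

The case $K=0$ is trivial. The cost can be zero only at $x=x_T$, which we check directly. Otherwise OPT is a positive rational number of polynomial length, because it is the value of a convex program for the optimal trade list. We may therefore try polynomially many powers of two for $U$, one of which lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

For each $U$, apply Lemma 4.1 to the set of all assets, with $q=K$ and $\gamma=\epsilon/2$. For each $L\in\mathcal F$, solve the convex program in which only the assets of $L$ may trade. Return the cheapest feasible result, which respects the cap because $|L|\le K$.

The equality in (5) preserves both the constraints and the factor exposures of an optimal portfolio. For the right $U$, some list therefore gives cost at most $\mathrm{OPT}+\epsilon U/2\le(1+\epsilon)\,\mathrm{OPT}$. ∎

### Proof of Theorem 5.1

As in the preceding proof, we try polynomially many values of $U$ and keep the best feasible result. It suffices to treat $0<\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. If there is no cap, put $K=n$.

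*Tree and windows.* Absorb groups of one asset into the idiosyncratic variances. Arrange the assets as the leaves of a binary tree with $\nu=2n-1$ nodes, in which every remaining group is the leaf set of a node. We identify each node with its leaf set $G$ and write $e_G=\sum_{i\in G}\beta_iy_i$. At an internal node put $s_G=\sigma_G^2/(2k)$, or $s_G=0$ if $G\notin\mathcal G$.

A leaf has local variable $y_i$ and local cost $\psi_i(y_i)$. An internal node has local variable $e_G$ and local cost $s_Ge_G^2$.

At a node with coefficient $s>0$, choose a rational $w>0$ with $U\le sw^2\le4U$. Give each local variable a closed interval as its *window*:

- At an internal node the window is $[-w,w]$, or $\mathbb R$ if $s_G=0$.
- At a leaf it is the set of permitted $y_i$ with $|y_i|\le w$ and $tc_i|y_i-a_i|\le U$.
- If the equality constraint is present, intersect the root's window with the required exposure.

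An optimal solution lies in all windows. (A value of $U$ that gives an empty window is discarded.) Each local cost is at most $5U$ on its window.

For $L\subseteq G$, let $P_G(L)$ be the set of vectors $(y_i)_{i\in G}$ with $y_i=a_i$ outside $L$ and with all local variables of the subtree in their windows. This set is convex. The sum $\Phi_G$ of the local costs in the subtree is convex, and $0\le\Phi_G\le5\nu U$ on $P_G(L)$.

*Reference exposures.* At a leaf, let $o_G$ be $\beta_i$ times the point of the window nearest to $a_i$. At a node with children $G_1,G_2$, let $o_G$ be the point of its window nearest to $o_{G_1}+o_{G_2}$. We claim that
$$\text{every non-empty }P_G(L)\text{ contains a point with }e_G=o_G.\tag{A5}$$
At a leaf in $L$, the whole window is available. At a leaf outside $L$, non-emptiness means that $a_i$ is in the window. So (A5) holds at leaves.

At an internal node, the sums of the exposures available to the two children form an interval. By induction this interval contains $o_{G_1}+o_{G_2}$, and by non-emptiness it meets the window. It therefore contains the point of the window nearest to that sum. This proves (A5).

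*The recursion.* Put $\delta=\epsilon U/(6\nu)$ and $\eta=1/\lceil5\nu U/\delta\rceil$. Cut each bounded window into $N=\lceil18U/\delta\rceil$ equal closed cells. An unbounded window, on which the cost is zero, is a single cell. On each cell the quadratic term varies by at most $16U/N$ and the proportional term by at most $2U/N$. The local cost thus varies by at most $\delta$.

Label a cell with $\lfloor c/\delta\rfloor$, where $c$ is the least local cost on the cell, plus $f_i$ at a leaf. Each leaf cell counts as one trade. If $a_i$ is in the window, the leaf also has the option $\{a_i\}$, with label $\lfloor\psi_i(a_i)/\delta\rfloor$ and no trade. For an option with label $j$, the cost, including the fee if charged, lies in $[j\delta,(j+2)\delta]$.

For integers $0\le\kappa\le K$ and $0\le j\le U/\delta$, we define sets of exposures $S_G(\kappa,j)$. At a leaf, take $\beta_i$ times the union of the options with $\kappa$ trades and label $j$. At an internal node, let $\tilde S_G(\kappa,j)$ be the union of the sets
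$$\big(S_{G_1}(\kappa_1,j_1)+S_{G_2}(\kappa_2,j_2)\big)\cap W,$$
over $\kappa_1+\kappa_2=\kappa$ and over cells $W$ of $G$ with label $j-j_1-j_2$. Then put
$$S_G(\kappa,j)=\{e+\theta(o_G-e):e\in\tilde S_G(\kappa,j),\ 0\le\theta\le\eta\}.\tag{A6}$$

*Accuracy.* Following the options used by an optimal portfolio shows that some set at the root is non-empty with $j\delta\le\mathrm{OPT}$.

Conversely, let $\nu_G$ be the number of nodes in the subtree of $G$. We claim that each $e\in S_G(\kappa,j)$ is the exposure of some $y\in P_G(L)$ with $|L|=\kappa$ and
$$\Phi_G(y)+\sum_{i\in L}f_i\le(j+3\nu_G)\delta.\tag{A7}$$
At a leaf this follows from the labels. For a point of $\tilde S_G(\kappa,j)$, combining the children's solutions gives the bound $(j+3\nu_G-1)\delta$. For a point of (A6), mix that solution with the point supplied by (A5), giving the latter weight $\theta$. The list is unchanged, and by convexity the cost rises by at most $5\nu U\eta\le\delta$. This proves (A7).

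Choose a non-empty set at the root with the smallest $j$, and trace one of its endpoints back to the leaves to obtain $L$. Solving the convex program for this list gives a feasible portfolio with at most $K$ trades. Its cost is at most
$$\mathrm{OPT}+3\nu\delta\le(1+\epsilon)\,\mathrm{OPT}.$$

*Running time.* All the sets are finite unions of closed intervals. Let $D$ be a common denominator of the reference exposures and of the endpoints of all cells and options, measured as exposures. Since $1/\eta$ is an integer and the tree has height less than $n$, every endpoint that arises is a multiple of $\eta^n/D$. By (A5) and (A7), the points of a non-empty $S_G(\kappa,j)$, and $o_G$ itself, have absolute value at most $B=1+\sum_i|\beta_i|w_i$.

Consider a component of (A6) that does not contain $o_G$, and let its farthest point from $o_G$ be at distance $t$. That point belongs to $\tilde S_G(\kappa,j)$. The component therefore extends towards $o_G$ at least as far as distance $(1-\eta)t$. On each side of $o_G$, the farthest distances of successive components thus shrink by a factor of at least $1/(1-\eta)$. They lie between $\eta^n/D$ and $2B$, so the number of components is
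$$O\big(\eta^{-1}\log(2BD\eta^{-n})\big).$$
This bound holds at every internal node and is polynomial in the input length and $1/\epsilon$. Each node can therefore be processed in polynomial time.

In tracing back, a point of (A6) can be obtained either from itself or from an endpoint of $\tilde S_G(\kappa,j)$. A point $e\in[l_1,r_1]+[l_2,r_2]$ splits as $e_1=\max(l_1,e-r_2)$ and $e_2=e-e_1$. All these numbers remain multiples of $\eta^n/D$, so this step is polynomial too. ∎

### Proof of Theorem 6.1

Take $k=1/2$ and $tc_i=0$, so that the objective is the tracking variance plus the fees. Let $t_1,\dots,t_n$ and $T$ be positive integers. The following problems are NP-complete (see Garey and Johnson 1979):

- *Subset Sum*: some of the $t_i$ sum to $T$.
- *Partition*: $\sum_i\pm t_i=0$ for some choice of signs.

*Sized Subset Sum* asks for exactly $q$ of the numbers with sum $T$, where $1\le q\le n$. A polynomial algorithm for it would solve Subset Sum, and it is W[1]-hard with parameter $q$ (Downey and Fellows 1995).

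In parts (b)–(d), yes-instances will have $\mathrm{OPT}\le q+1/4$ and no-instances $\mathrm{OPT}\ge q+1$. Accuracy $\epsilon=1/(2q)$ separates the two cases, because $(1+\epsilon)(q+1/4)<q+1$.

(a) Use assets $0,1,\dots,n$ and one factor, with all betas, idiosyncratic variances and the factor variance equal to 1. All correlations are then $1/2$. Put $a_i=t_i$ and $f_i=t_i^2$ for $i\ge1$. Put $a_0=-T$ and $f_0=T^2+1$.

For $i\ge1$ we have $\phi_i(y_i)\ge t_i^2$, with equality exactly when $y_i\in\{0,t_i\}$. Also $\phi_0(y_0)\ge T^2$, with equality exactly when $y_0=-T$. The factor term is $(\sum_iy_i)^2$. Thus $\mathrm{OPT}=T^2+\sum_it_i^2$ if and only if the Subset Sum instance has a solution.

(b) We may assume that the $t_i$ are distinct. To arrange this, replace $t_i$ by $(qn+1)t_i+i$ and try each target $(qn+1)T+u$ with $1\le u\le qn$.

Use $q+1$ factors. Asset $i\ge1$ has $\beta_i=(1,t_i,\dots,t_i^q)$, $a_i=0$ and $f_i=1$. Asset 0 has $\beta_0=-\omega$, where $\omega=(0,\dots,0,1,T)$, together with $a_0=1$ and $f_0=q+1$. Let the integer $M$ bound the Euclidean norms of the loading vectors. Each idiosyncratic variance is $1/(4(q+1))$, and each factor variance is $(q+1)M^{2q}$.

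Suppose that $L$ has $q$ elements and $\sum_{i\in L}t_i=T$. For $i\in L$ put
$$y_i=\prod_{l\in L\setminus\{i\}}(t_i-t_l)^{-1},$$
and leave the other assets untraded. Then $|y_i|\le1$. The sum $\sum_{i\in L}y_it_i^p$ is the divided difference of $t^p$ at these points. It equals $0$ for $p<q-1$, $1$ for $p=q-1$, and $T$ for $p=q$. All factor exposures therefore vanish, and the cost is at most $q+1/4$.

Conversely, suppose that some portfolio costs less than $q+1$. It leaves asset 0 untraded and trades at most $q$ others. Extend these to a set $L$ of exactly $q$ assets from $1,\dots,n$. The squared distance from $\omega$ to the span of their loadings is less than $M^{-2q}$.

This squared distance is a ratio of Gram determinants. The numerator is an integer, and the denominator is positive and at most $M^{2q}$. Hence $\omega$ lies in the span. The coefficient vector of $\prod_{i\in L}(t-t_i)$ is orthogonal to the span, and its inner product with $\omega$ is $T-\sum_{i\in L}t_i$. So $L$ solves the instance.

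Since $r=q+1$ and $1/\epsilon=2q$, an algorithm as in (b) would make Sized Subset Sum fixed-parameter tractable.

(c) Measure weights in units in which total wealth is $n+q$. Dividing the weights by $n+q$ and multiplying the variances by $(n+q)^2$ restores the usual normalization. Put
$$\delta=\frac1{2+\max_it_i},\qquad s=\frac1{4(q+q^2)},\qquad S=\frac{q+1}{\delta^2}.$$
The factor variance is $S$, all weights must be non-negative, and the assets are as follows.

| Asset | Current weight | Target weight | Beta | Fee | Idiosyncratic variance |
|---|---|---|---|---|---|
| $i=1,\dots,n$ | 1 | 1 | $t_i$ | 1 | $s$ |
| $n+1$ | $q$ | 0 | $T/q$ | $q+1$ | $s$ |
| $n+2$ | 0 | $q$ | 0 | 0 | $S$ |

Given a solution of Sized Subset Sum, sell its $q$ assets completely and buy asset $n+2$ up to its target. The factor exposure is zero, and the cost is $q+s(q+q^2)=q+1/4$.

Conversely, suppose that a portfolio costs less than $q+1$. It leaves asset $n+1$ untraded, and trades a set $L$ of at most $q$ of the first $n$ assets. Moreover,
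$$|y_{n+2}|<\delta,\qquad\Big|T+\sum_{i\in L}t_i(x_i-1)\Big|<\delta.$$
The budget constraint gives $0\le\sum_{i\in L}x_i=|L|-q-y_{n+2}$. Hence $|L|=q$ and $\sum_{i\in L}x_i<\delta$. It follows that
$$\Big|T-\sum_{i\in L}t_i\Big|<\delta\big(1+\max_it_i\big)<1,$$
so $L$ solves the instance.

(d) Reduce from Partition, with $q=n$. Group $j$ has two assets, with betas $1$ and $-1$ and current deviations $t_j$ and $-t_j$. All fees are 1, all idiosyncratic variances are $1/(8\sum_jt_j^2)$, and all group variances are $(n+1)n^2$. Without cash, the deviations must sum to zero.

One trade in group $j$ can make both of its deviations equal to $t_j$, or both equal to $-t_j$. Either way the group's exposure is zero. A solution of Partition therefore gives a feasible portfolio with cost $n+1/4$.

Conversely, if a portfolio costs less than $n+1$, the two deviations in every group differ by less than $1/n$. Each group must then contain a trade, and so contains exactly one. The sum of the deviations in group $j$ thus differs from $2t_j$ or $-2t_j$ by less than $1/n$. The budget constraint gives $|\sum_j\pm2t_j|<1$, so these signs solve Partition. ∎
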